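# A Short Proof of the Consolidated Data Reduction Theorem for Support Vector Machines via Order Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Wang and Yang (2022). That theorem determines in advance some coefficients of a kernel support vector machine (SVM) with an unpenalized bias, for the complete data and all leave-one-out folds at once. Our proof uses an explicit formula for the bias: if the complete data contain $m$ positive samples, then in every fold the $m$th smallest retained residual is an optimal bias. Bounding the bias becomes a comparison of order statistics, and the other estimates follow from one identity. The theorem is obtained with its original sets and constants and with no added hypothesis.

## 1 Introduction

Tuning the kernel SVM (Cortes and Vapnik, 1995) by leave-one-out cross-validation (LOOCV) requires $n+1$ fits for each value of the tuning parameter. Wang and Zou (2022) showed that these fits can share one kernel matrix. Wang and Yang (2022) showed that they can also share a *data reduction* step, which fixes some coefficients before any of the fits is computed.

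Data reduction, also called safe screening, began with El Ghaoui et al. (2010) and was brought to the SVM by Ogawa et al. (2013) and Wang et al. (2014). The usual argument encloses the unknown solution in a ball. The ball comes from the penalty, so it does not control an unpenalized bias. The main theorem of Wang and Yang (2022, Theorem 3.5) overcomes this with a two-stage rule. Its proof takes four lemmata and locates the bias indirectly, by excluding values at which a subgradient condition must fail. Work has continued on screening (Nguyen et al., 2026; Tran, 2026) and on exact cross-validation (Zhang et al., 2026), but we know of no other proof of the theorem.

Our contribution is a proof in which the bias is written down. It is an order statistic of the residuals, and *the same rank works in every fold*, whichever class loses a sample. A bound common to all folds is then immediate, because deleting one number moves an order statistic by at most one place.

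Several ingredients are known. That an order statistic minimizes a sum of hinge functions is the classical fact behind sample quantiles (see Koenker and Bassett, 1978). Burges and Crisp (1999) studied the set of optimal biases, and Keerthi et al. (2001) expressed SVM optimality through residuals. The closest use of ranks in screening that we know is by Yang et al. (2024), who bound the margin parameter of a single $\nu$-SVM whose bias is penalized. The sources of our two norm estimates are given in Section 2.2. All the SVM results that we use are proved here.

Section 2 gives the formula for the bias and the norm estimates. Section 3 describes the two-stage rule and states the theorem. Section 4 compares the two proofs, and Section 5 records some consequences. The proofs are in Appendix A.

## 2 Methodology

### 2.1 SVM and an Exact Formula for the Bias

The data are $(\mathbf x_i,y_i)$ with $y_i=\pm1$, for $i=1,\dots,n$. As in Wang and Yang (2022), the kernel matrix $\mathbf K$ is positive definite, $\mathbf K_i'$ is its $i$th row, and $B=\max_iK_{ii}$. For tuning parameters $\lambda_1>\lambda_2>\dots>0$ and folds $j=0,1,\dots,n$, consider

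$$
\min_{\beta_0\in\mathbb R,\ \boldsymbol\alpha\in\mathbb R^n}\ \frac1n\sum_{i\ne j}\bigl(1-y_i(\beta_0+\mathbf K_i'\boldsymbol\alpha)\bigr)_+ +\lambda_l\,\boldsymbol\alpha'\mathbf K\boldsymbol\alpha. \tag{1}
$$

Fold $j$ *retains* the samples $i\ne j$, so fold $0$ is the complete data problem. Wang and Yang set the $j$th label to zero instead of omitting its term, which changes the objective by a constant.

The optimal coefficient vector $\hat{\boldsymbol\alpha}_l^{[-j]}$ is unique because the penalty is strictly convex. We write $\hat{\boldsymbol\alpha}_l=\hat{\boldsymbol\alpha}_l^{[-0]}$. The optimal bias need not be unique, and since the theorem concerns only the coefficients, we are free to choose it.

Let $m$ be the number of positive labels in the complete data. We take $1\le m\le n-1$; the trivial case of a single class is checked at the end of Section A.4. Let $\operatorname{Sgn}(u)=\{u/|u|\}$ for $u\neq0$, and $\operatorname{Sgn}(0)=[-1,1]$.

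**Lemma 2.1.** (Bias formula) *Fix $j$ and $l$. Put $\boldsymbol\alpha=\hat{\boldsymbol\alpha}_l^{[-j]}$ and $\boldsymbol\theta=2n\lambda_l\boldsymbol\alpha$, and call $z_i=y_i-\mathbf K_i'\boldsymbol\alpha$ the residuals. Let $b=b_l^{[-j]}$ be the $m$th smallest retained residual, with ties counted repeatedly. Then $(b,\boldsymbol\alpha)$ solves problem* (1)*, and*

$$
\sum_{i=1}^n\theta_i=0,\qquad \theta_j=0\ \text{ if } j\ge1,\qquad \theta_i\in\tfrac12\bigl(y_i+\operatorname{Sgn}(z_i-b)\bigr)\ \text{ if } i\ne j. \tag{3}
$$

### 2.2 Comparing Two SVM Solutions

Write $\langle\mathbf u,\mathbf v\rangle=\mathbf u'\mathbf K\mathbf v$ and $\|\mathbf u\|=\langle\mathbf u,\mathbf u\rangle^{1/2}$. Since $\mathbf K_i'\mathbf u=\langle\mathbf e_i,\mathbf u\rangle$, the Cauchy–Schwarz inequality gives

$$
|\mathbf K_i'\mathbf u|\le\sqrt B\,\|\mathbf u\|. \tag{2}
$$

From now on, fix $l>1$ and put $t=\lambda_{l-1}/\lambda_l>1$.

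**Lemma 2.2.** *For every $j=0,1,\dots,n$,*

$$
\Bigl\|\hat{\boldsymbol\alpha}_l^{[-j]}-\tfrac{t+1}2\hat{\boldsymbol\alpha}_{l-1}^{[-j]}\Bigr\|\le\tfrac{t-1}2\bigl\|\hat{\boldsymbol\alpha}_{l-1}^{[-j]}\bigr\|, \tag{4}
$$

$$
2n\lambda_l\bigl\|\hat{\boldsymbol\alpha}_l^{[-j]}-\hat{\boldsymbol\alpha}_l\bigr\|^2\le\sqrt B\,\bigl\|\hat{\boldsymbol\alpha}_l^{[-j]}-\hat{\boldsymbol\alpha}_l\bigr\|+\bigl|b_l^{[-j]}-b_l^{[-0]}\bigr|. \tag{5}
$$

Inequality (4) is the ball of Wang et al. (2014), and (5) is a stability estimate in the style of Bousquet and Elisseeff (2002). Both occur, with the bias present, in the proof of Wang and Yang. Here they are two cases of one identity.

Define

$$
h_i^\pm(\mathbf u)=\tfrac{t+1}2\,y_i\mathbf K_i'\mathbf u\pm\tfrac{t-1}2\sqrt B\,\|\mathbf u\|. \tag{6}
$$

By (2) and (4), for all $i$ and $j$,

$$
h_i^-\bigl(\hat{\boldsymbol\alpha}_{l-1}^{[-j]}\bigr)\le y_i\mathbf K_i'\hat{\boldsymbol\alpha}_l^{[-j]}\le h_i^+\bigl(\hat{\boldsymbol\alpha}_{l-1}^{[-j]}\bigr). \tag{7}
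$$

## 3 Two-stage Data Reduction for the SVM with the Bias

Call a family of bounds $c=(c_i^-,c_i^+)_{i=1}^n$ *valid* if $c_i^-\le y_i\mathbf K_i'\hat{\boldsymbol\alpha}_l^{[-j]}\le c_i^+$ whenever $i\ne j$. Equivalently, in every fold that retains $i$, the residual $z_i$ lies in

$$
[z_i^-,z_i^+]=\begin{cases}[\,1-c_i^+,\ 1-c_i^-\,],&y_i=1,\\ [\,c_i^--1,\ c_i^+-1\,],&y_i=-1.\end{cases} \tag{8}
$$

Wang and Yang turn such bounds into bounds on the bias as follows. For $v\in\mathbb R$, let $\mathcal S_1(v)=\{i:y_iv+c_i^+<1\}$ and $\mathcal S_2(v)=\{i:y_iv+c_i^->1\}$. Let $n_\pm(v)$ count the samples of label $\pm1$ that lie in neither set, and put

$$
\psi^\pm(v)=\sum_{i\in\mathcal S_1(v)}y_i\ \pm\ \bigl(n_\pm(v)+1\bigr). \tag{9}
$$

---

**Algorithm 1** Bisection (Wang and Yang, 2022, Algorithm 2)

**Input:** bounds $c$ and a tolerance $\epsilon>0$.

Make two runs. Each starts from $[\min_iz_i^--\epsilon,\ \max_iz_i^++\epsilon]$ and halves the interval until it is shorter than $\epsilon$.

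1. In the first run, the midpoint $v$ replaces the upper end if $\psi^+(v)<0$, and the lower end otherwise. The final upper end is $\beta^+(c)$.
2. In the second run, the midpoint $v$ replaces the lower end if $\psi^-(v)>0$, and the upper end otherwise. The final lower end is $\beta^-(c)$.

**Output:** $\beta^-(c)$ and $\beta^+(c)$.

---

Let $z^\pm_{(k)}$ denote the $k$th smallest of $z_1^\pm,\dots,z_n^\pm$.

**Lemma 3.1.** *If $c$ is valid, then for every $j=0,1,\dots,n$,*

$$
\beta^-(c)<z^-_{(m)}\le b_l^{[-j]}\le z^+_{(m+1)}<\beta^+(c). \tag{10}
$$

The first stage of the rule forms

$$
c_i^-=\min_{0\le j\le n,\ j\ne i}h_i^-\bigl(\hat{\boldsymbol\alpha}_{l-1}^{[-j]}\bigr),\qquad c_i^+=\max_{0\le j\le n,\ j\ne i}h_i^+\bigl(\hat{\boldsymbol\alpha}_{l-1}^{[-j]}\bigr), \tag{11}
$$

and computes

$$
w=\beta^+(c)-\beta^-(c),\qquad r=\frac B{4n\lambda_l}+\sqrt{\frac{B^2}{16n^2\lambda_l^2}+\frac{Bw}{2n\lambda_l}}. \tag{12}
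$$

The second stage forms

$$
\hat c_i^-=\max\{c_i^-,\ h_i^-(\hat{\boldsymbol\alpha}_{l-1})-r\},\qquad \hat c_i^+=\min\{c_i^+,\ h_i^+(\hat{\boldsymbol\alpha}_{l-1})+r\}, \tag{13}
$$

and computes $\tilde\beta^\pm=\beta^\pm(\hat c)$. These are exactly the quantities that Wang and Yang denote by $\hat c_{i,l}^\pm$ and $\tilde\beta_{0,l}^\pm$.

**Theorem 3.2.** (Wang and Yang, 2022, Theorem 3.5) *Let*

$$
\begin{aligned}
\tilde{\mathcal L}&=\{i:y_i=1,\ \tilde\beta^++\hat c_i^+<1\}\cup\{i:y_i=-1,\ -\tilde\beta^-+\hat c_i^+<1\},\\
\tilde{\mathcal R}&=\{i:y_i=1,\ \tilde\beta^-+\hat c_i^->1\}\cup\{i:y_i=-1,\ -\tilde\beta^++\hat c_i^->1\}.
\end{aligned}
$$

*Then, for the complete data problem $j=0$ and for each LOOCV problem $j=1,\dots,n$,*

$$
\hat\alpha_{i,l}^{[-j]}=\begin{cases}\dfrac{y_i}{2n\lambda_l},&\text{if } i\in\tilde{\mathcal L}\text{ and } i\ne j,\\[2mm] 0,&\text{if } i\in\tilde{\mathcal R}\text{ or } i=j.\end{cases}
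$$

## 4 Comparison with the Original Proof

The original proof occupies Sections A.3–A.7 of the supplement of Wang and Yang (2022), and it reuses computations from their Section A.2. Table 1 lists what replaces each part.

**Table 1:** The two proofs, step by step.

| Task | Original proof | Present proof |
|---|---|---|
| Bound the bias in all folds | Prove $\psi^\pm$ monotone, split a subgradient sum over three sets, derive a necessary condition, and exclude two half-lines (their Lemma 3.2) | The bias is the $m$th smallest retained residual |
| Account for the bisection | Establish the signs of $\psi^\pm$ at the starting points and maintain them (their Lemma 3.3) | $\psi^\pm$ count endpoints; no starting sign is needed |
| Bound the coefficients | Three pairs of convexity inequalities, a Lipschitz estimate, and maximization over ellipsoids (their Lemmata 3.1 and 3.4) | Identity (14) and inequality (2) |

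The first two rows are a change of method, while the third is a shorter derivation of the same estimates. The starting signs in the original proof require at least two samples in each class. The present proof has no such requirement.

## 5 Discussions and Extensions

**Removing the bisection.** The proof of Theorem 3.2 uses only that the outputs of Algorithm 1 enclose every $b_l^{[-j]}$. By (10), both calls may be replaced by the pair $(z^-_{(m)},z^+_{(m+1)})$. All the intervals can then only shrink, so the resulting sets contain $\tilde{\mathcal L}$ and $\tilde{\mathcal R}$.

**The SVM without the bias.** If $\beta_0$ is fixed at zero, (3) holds with $b=0$, except for the equation $\sum_i\theta_i=0$. That equation serves only to insert the biases into (14), so Lemma 2.2 holds with all biases zero. By (2), (5) and (7), the bounds $h_i^\pm(\hat{\boldsymbol\alpha}_{l-1})\pm B/(2n\lambda_l)$ are valid. Together with (3), this gives Theorem 2.2 of Wang and Yang (2022).

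**A one-stage rule.** With the bias present, the same bounds hold once the last term is doubled.

**Proposition 5.1.** *For problem* (1)*, $\|\hat{\boldsymbol\alpha}_l^{[-j]}-\hat{\boldsymbol\alpha}_l\|\le\sqrt B/(n\lambda_l)$ for every $j$. Hence the bounds $h_i^\pm(\hat{\boldsymbol\alpha}_{l-1})\pm B/(n\lambda_l)$ are valid.*

With Lemma 3.1, this gives a rule that needs only the previous complete data solution. The proposition is not used in the proof of Theorem 3.2.

**Limitation.** Like the original theorem, these results assume exact solutions at $\lambda_{l-1}$ and do not say how many coefficients are determined. We have not measured run times for the modified rules.

## A Technical Proofs

The only outside result we use is the standard optimality condition for a sum $\sum_kg_k(\mathbf A_k\mathbf u+\mathbf a_k)$ of finite convex functions. At any minimizer $\mathbf u$, there are subgradients $\mathbf s_k\in\partial g_k(\mathbf A_k\mathbf u+\mathbf a_k)$ with $\sum_k\mathbf A_k'\mathbf s_k=\mathbf 0$ (Rockafellar, 1970, Theorems 23.8 and 23.9).

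### A.1 Proof of Lemma 2.1

The loss of sample $i$ equals

$$
\bigl(y_i(z_i-\beta_0)\bigr)_+=\tfrac12\bigl(y_i(z_i-\beta_0)+|z_i-\beta_0|\bigr).
$$

Let $m_j\in\{m-1,m\}$ be the number of retained positive samples. As $\beta_0$ increases, the slope of the total loss starts at $-m_j$ and rises by one at each retained residual. Just left of $b$ it is at most $m-1-m_j\le0$, and just right of $b$ it is at least $m-m_j\ge0$. Hence $(b,\boldsymbol\alpha)$ is optimal.

The optimality condition at this point gives $s_i\in\frac12(y_i+\operatorname{Sgn}(z_i-b))$, for $i\ne j$, such that

$$
\sum_{i\ne j}s_i=0,\qquad \sum_{i\ne j}s_i\mathbf K_i=2n\lambda_l\mathbf K\boldsymbol\alpha=\mathbf K\boldsymbol\theta.
$$

Since $\mathbf K$ is invertible, $\theta_i=s_i$ for $i\ne j$, and $\theta_j=0$ if $j\ge1$. This is (3). ∎

### A.2 Proof of Lemma 2.2

Take two instances of Lemma 2.1, with tuning parameters $\lambda,\lambda^*$ and folds $j,j^*$, and star all quantities of the second. Since $\mathbf K(\boldsymbol\alpha-\boldsymbol\alpha^*)=\mathbf z^*-\mathbf z$ and $\sum_i(\theta_i-\theta_i^*)=0$,

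$$
2n\langle\lambda\boldsymbol\alpha-\lambda^*\boldsymbol\alpha^*,\ \boldsymbol\alpha-\boldsymbol\alpha^*\rangle=\sum_{i=1}^n(\theta_i-\theta_i^*)\bigl[(z_i^*-b^*)-(z_i-b)\bigr]. \tag{14}
$$

Every term with $i\notin\{j,j^*\}$ is nonpositive, by (3) and the monotonicity of $\operatorname{Sgn}$.

For (4), take $j^*=j$, $\lambda=\lambda_l$ and $\lambda^*=t\lambda_l$. The term $i=j$, if there is one, vanishes because $\theta_j=\theta_j^*=0$. Thus

$$
0\ge\langle\boldsymbol\alpha-t\boldsymbol\alpha^*,\ \boldsymbol\alpha-\boldsymbol\alpha^*\rangle=\bigl\|\boldsymbol\alpha-\tfrac{t+1}2\boldsymbol\alpha^*\bigr\|^2-\bigl(\tfrac{t-1}2\bigr)^2\|\boldsymbol\alpha^*\|^2.
$$

For (5), which is trivial when $j=0$, take $j\ge1$, $j^*=0$ and $\lambda=\lambda^*=\lambda_l$. Only the term $i=j$ can be positive. Since $|\theta_j-\theta_j^*|=|\theta_j^*|\le1$, that term is at most $|z_j-z_j^*|+|b-b^*|$. Applying (2) to $|z_j-z_j^*|$ gives (5). ∎

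### A.3 Proof of Lemma 3.1

Write $b=b_l^{[-j]}$. At least $m$ retained indices satisfy $z_i^-\le z_i\le b$, so $z^-_{(m)}\le b$. At least $m+1$ indices satisfy $z_i^+\le z^+_{(m+1)}$, and at least $m$ of them are retained, so $b\le z^+_{(m+1)}$.

For the outer inequalities, we rewrite (9) as

$$
\psi^+(v)=m+1-\#\{i:z_i^+<v\},\qquad \psi^-(v)=m-1-\#\{i:z_i^-\le v\}. \tag{15}
$$

To check this, note that $\mathcal S_1(v)$ and $\mathcal S_2(v)$ are disjoint because $c_i^-\le c_i^+$. In $\psi^+$, a positive sample contributes $1$ unless $z_i^+<v$, and a negative sample contributes $-1$ exactly when $z_i^+<v$. All other contributions are zero. The same holds for $\psi^-$ with the condition $z_i^-\le v$.

The output $\beta^+(c)$ is either the starting upper end or a point where $\psi^+<0$. In both cases at least $m+1$ of the $z_i^+$ lie strictly below it. Likewise, $\beta^-(c)$ is either the starting lower end or a point where $\psi^->0$. In both cases fewer than $m$ of the $z_i^-$ lie at or below it. ∎

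### A.4 Proof of Theorem 3.2

By (7), the bounds $c$ in (11) are valid, so Lemma 3.1 gives $|b_l^{[-j]}-b_l^{[-0]}|\le w$. Put $d=\sqrt B\,\|\hat{\boldsymbol\alpha}_l^{[-j]}-\hat{\boldsymbol\alpha}_l\|$. Then (5) gives

$$
2n\lambda_ld^2\le Bd+Bw.
$$

The larger root of the corresponding equation is $r$, so $d\le r$. By (2), $y_i\mathbf K_i'\hat{\boldsymbol\alpha}_l^{[-j]}$ is therefore within $r$ of $y_i\mathbf K_i'\hat{\boldsymbol\alpha}_l$. Together with (7) for fold $0$, this shows that $\hat c$ is valid. Lemma 3.1 now gives $\tilde\beta^-\le b_l^{[-j]}\le\tilde\beta^+$.

Consequently, for $i\ne j$, the margin $y_i(b_l^{[-j]}+\mathbf K_i'\hat{\boldsymbol\alpha}_l^{[-j]})$ is below $1$ on $\tilde{\mathcal L}$ and above $1$ on $\tilde{\mathcal R}$. Equivalently, $z_i-b_l^{[-j]}$ has sign $y_i$ on $\tilde{\mathcal L}$ and sign $-y_i$ on $\tilde{\mathcal R}$. By (3), $\theta_i=y_i$ in the first case and $\theta_i=0$ in the second. Also $\theta_j=0$ if $j\ge1$. Dividing by $2n\lambda_l$ proves the theorem.

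Finally, suppose that all labels equal one value $y$. Then every coefficient vector is zero, so we need only check that $\tilde{\mathcal L}$ is empty. Here $c_i^\pm=0$ and $z_i^\pm=y$, so Algorithm 1 and (15) give $\beta^-(c)<y<\beta^+(c)$. Hence $\hat c=c$ and $\tilde{\mathcal L}=\emptyset$. ∎

### A.5 Proof of Proposition 5.1

Let $j\ge1$, and use stars for the complete data problem at $\lambda_l$. This time choose $b^*$ to be the $m$th smallest of the $z_i^*$ with $i\ne j$. Among all $n$ residuals $z_i^*$, at most $m$ lie strictly below $b^*$ and at least $m$ lie at or below it. By the slope count in Section A.1, $b^*$ is an optimal bias for the complete data.

The proofs of (3) and (5) use only the optimality of the bias, so (5) holds with $b^*$ in place of $b_l^{[-0]}$. Now $b=b_l^{[-j]}$ and $b^*$ are order statistics of the same rank over the same indices, so

$$
|b-b^*|\le\max_{i\ne j}|z_i-z_i^*|\le\sqrt B\,\|\boldsymbol\alpha-\boldsymbol\alpha^*\|.
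$$

Thus $2n\lambda_l\|\boldsymbol\alpha-\boldsymbol\alpha^*\|^2\le2\sqrt B\,\|\boldsymbol\alpha-\boldsymbol\alpha^*\|$, which is the first claim. The second follows from (2) and from (7) for fold $0$. ∎
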